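# Compressive Metrics: Optimal Triangle Inequalities in the Compressed Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence can be compressed by keeping its largest orthonormal coefficients and the energy of the rest. Vlachos, Freris and Kyrillidis computed the tightest bounds $LB$ and $UB$ on the distance between two such objects, and found experimentally that their midpoint is a good proxy for the distance. We ask whether these bounds can be turned into a *metric*.

We prove that the midpoint satisfies the triangle inequality, and that it is the smallest function of the two bounds that does so while being exact on uncompressed data. We also determine all linear inequalities among the bounds of three objects. They are exactly those obeyed by the singular values of three complex $2\times2$ matrices with sum zero.

A metric that never *overestimates* the distance must lose information. We quantify this loss with a new waterfilling formula. It gives a metric lower bound, computable in $O(s\log s)$ operations from $s$ coefficients, that is within a factor $\sqrt3$ of the best possible on every pair of objects.

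## 1 Introduction

Mining a large database requires both cheap distance computations and a way of avoiding most of them. Compression provides the first. The second usually comes from the triangle inequality, which lets an index discard objects without examining them.

Vlachos, Freris and Kyrillidis [1] treated the first task for objects that each keep their own set of high-energy coefficients. Their double-waterfilling algorithm returns the smallest and largest distances consistent with two compressed objects. They use the midpoint of these bounds for $k$-NN search and clustering. They also use it for "aggressive" pruning of a vantage-point tree, for which they report precision but give no guarantee. This raises the question that we study: *which distances between compressed objects obey the triangle inequality, and how much accuracy does it cost?*

Our **contributions** are the following.

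- The midpoint, which is the estimate with the least worst-case error, is a metric. Aggressive pruning therefore loses nothing against a full scan with the same proxy. We prove a stronger inequality that also gives a better pruning rule (Theorem 1).

- Our list of linear inequalities is complete, and the midpoint is the least metric proxy (Theorem 2). If objects use different bases, the triangle inequality can fail, and the worst factor is $(1+\sqrt3)/2$ (Proposition 1).

- We construct a metric below $LB$ that is within $\sqrt3$ of every other such metric, on all pairs simultaneously (Theorem 3).

## 2 Related Work

When all objects keep the same coefficient positions, the distance between the stored parts is both a metric and a lower bound [2]. Optimal bounds for object-dependent positions were obtained in [3] for an uncompressed query, and in [4, 1] for two compressed objects. The safe pruning in [1, 3] applies the triangle inequality to the *original* sequences and carries intervals through the tree. We are not aware of earlier work on the triangle inequality for the midpoint, or on the largest metric lower bound for this representation.

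A compressed object is a set of possible originals. Known metrics on sets include the Hausdorff distance and metrics built from average distances [5], but these are not functions of $LB$ and $UB$.

Theorem 1 has the form of Mirsky's inequality for singular values [6]. The cone in Theorem 2 is known: Kapovich, Leeb and Millson [7, Sec. 7.3] computed its facets and generators in their study of triangles in symmetric spaces; see also [8]. What is new is that it governs compressed sequences. Section 6 draws on two standard ideas, collapsing a subset of a metric space to a point [9] and soft thresholding [10].

## 3 Notation

We work with coefficient vectors in $\mathbb R^N$ or $\mathbb C^N$, in one orthonormal basis, and follow the model of [1]. A *compressed sequence* $\mathcal X$ stores the values $X_l$ on a nonempty set $p_x^+$ of positions, and the energy $e_x$ on the complement $p_x^-$. We identify it with its set of *completions*, assumed nonempty. These are the vectors $X$ that have the stored values and satisfy
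$$\sum_{l\in p_x^-}|X_l|^2=e_x,\qquad |X_l|\le\min_{j\in p_x^+}|X_j|\quad(l\in p_x^-).$$
We write $\hat X$ for the stored part padded with zeros, $r_x=\sqrt{e_x}$, $t_+=\max(t,0)$ and $a\wedge b=\min(a,b)$.

The bounds $LB(\mathcal X,\mathcal Q)$ and $UB(\mathcal X,\mathcal Q)$ are the minimum and maximum of $\|X-Q\|$ over completions. Their *midpoint* and *half-width* are
$$m=\tfrac12(UB+LB),\qquad w=\tfrac12(UB-LB).$$

Let $P_0=p_x^+\cap p_q^+$, and set
$$D=\sum_{l\in P_0}|X_l-Q_l|^2+\sum_{l\notin P_0}\big(|X_l|^2+|Q_l|^2\big),\qquad h=\max_{X\in\mathcal X,\,Q\in\mathcal Q}\ \sum_{l\notin P_0}|X_l||Q_l|.$$
Since the energies are stored, $D$ does not depend on the completions. At each position outside $P_0$ at least one phase is free. Hence, as in [1, Sec. 6],
$$LB^2=D-2h,\qquad UB^2=D+2h. \tag{1}$$
This remains true if the discarded magnitudes are further restricted, as long as their phases stay free. If $p_x^+=p_q^+$, spreading both energies evenly gives $h=r_xr_q$ [1, Lemma 1], so
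$$LB^2=\|\hat X-\hat Q\|^2+(r_x-r_q)^2. \tag{2}$$

By a *metric* we mean a nonnegative symmetric function satisfying the triangle inequality. Distinct objects may be at distance zero. Also, $m(\mathcal X,\mathcal X)=r_x$, since two records with the same compressed form can differ. Resetting the distance of a record to itself to zero preserves the triangle inequality.

## 4 Motivation

Consider sequences of length two that all store the same large first coefficient. Let $[v]$ also store the second coefficient $v$, and let $[\pm r]$ discard a second coefficient of magnitude $r$.

The lower bound is not a metric: it vanishes between $[\pm1]$ and each of $[1]$ and $[-1]$, which are at distance 2. The upper bound is a metric, but its worst-case error is twice that of the midpoint.

There is no general reason for the midpoint to be a metric. It fails even for bounding boxes. The sets $\{1\}\times[-1,1]$ and $\{-1\}\times[-1,1]$ have $m=1+\sqrt2$, while each has $m=\sqrt5/2$ to $[-1,1]\times\{0\}$.

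Nor is the midpoint a Euclidean distance in disguise. Both $[0]$ and $[\pm1]$ lie halfway between $[1]$ and $[-1]$, yet $m([0],[\pm1])=1$.

## 5 Triangle Inequalities for the Optimal Bounds

### 5.1 The midpoint is a metric

**Lemma 1 (Midpoints).** *Any three compressed sequences satisfy*
$$m(\mathcal X,\mathcal Z)\le m(\mathcal X,\mathcal Y)+m(\mathcal Y,\mathcal Z).$$

*Proof.* Let $X\in\mathcal X$ and $Z\in\mathcal Z$ be completions closest to the set $\mathcal Y$. Obtain $X'\in\mathcal X$ by negating $X$ on $p_x^-$. Obtain $Z'\in\mathcal Z$ by negating $Z$ on $p_z^-\cap p_x^+$. Then
$$\alpha:=\|X-Z'\|\le LB(\mathcal X,\mathcal Y)+UB(\mathcal Y,\mathcal Z),$$
$$\beta:=\|X'-Z\|\le UB(\mathcal X,\mathcal Y)+LB(\mathcal Y,\mathcal Z).$$
It remains to show that $\alpha+\beta\ge2m(\mathcal X,\mathcal Z)$.

Let $P_0,D,h$ refer to the pair $\mathcal X,\mathcal Z$. At each position outside $P_0$, one of $\alpha^2,\beta^2$ receives $|X_l-Z_l|^2$ and the other receives $|X_l+Z_l|^2$. Thus $\alpha^2+\beta^2=2D$. Write $\alpha^2=D-t$ and $\beta^2=D+t$. Both are squared distances between completions, so $|t|\le2h$ by (1). Therefore
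$$(\alpha+\beta)^2=2D+2\sqrt{D^2-t^2}\ \ge\ 2D+2\sqrt{D^2-4h^2}=4m(\mathcal X,\mathcal Z)^2.\qquad\blacksquare$$

The half-width obeys a companion inequality.

**Lemma 2 (Half-widths).** *Any three compressed sequences satisfy*
$$w(\mathcal X,\mathcal Y)\le w(\mathcal X,\mathcal Z)+m(\mathcal Y,\mathcal Z).$$

*Proof.* See Appendix A.1.

**Theorem 1 (Triangle inequalities).** *For compressed sequences $\mathcal X,\mathcal Q,\mathcal V$, let*
$$\Delta_L=|LB(\mathcal X,\mathcal V)-LB(\mathcal Q,\mathcal V)|,\qquad \Delta_U=|UB(\mathcal X,\mathcal V)-UB(\mathcal Q,\mathcal V)|.$$
*Then*
$$\max(\Delta_L,\Delta_U)\le UB(\mathcal X,\mathcal Q), \tag{3}$$
$$\Delta_L+\Delta_U\le LB(\mathcal X,\mathcal Q)+UB(\mathcal X,\mathcal Q). \tag{4}$$
*Consequently, $\nu(LB,UB)$ is a metric for every norm $\nu$ on $\mathbb R^2$ that is invariant under sign changes and exchange of coordinates.*

*Proof.* Inequality (3) holds for arbitrary sets, because the smallest and largest distances from a point to $\mathcal V$ are 1-Lipschitz functions of the point. Next,
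$$\tfrac12(\Delta_L+\Delta_U)=\max\big\{|m(\mathcal X,\mathcal V)-m(\mathcal Q,\mathcal V)|,\ |w(\mathcal X,\mathcal V)-w(\mathcal Q,\mathcal V)|\big\},$$
so (4) follows from Lemmas 1 and 2.

Together, (3) and (4) say that $(\Delta_L,\Delta_U)$ is weakly majorized by the pair of bounds of $\mathcal X,\mathcal Q$. Every such $\nu$ is monotone under weak majorization of nonnegative vectors [11, Ch. IV]. The triangle inequality for $\nu$ gives the last claim. $\blacksquare$

### 5.2 Optimality

Three objects give six bounds. Let $\mathcal K\subset\mathbb R^6$ be the polyhedral cone defined by $0\le LB\le UB$ for each pair, and by (3) and (4) for each choice of $\mathcal V$. As in [1], objects may store different numbers of coefficients.

**Theorem 2 (Completeness and minimality).**

1. *The convex hull of the six-tuples of bounds of three compressed sequences is $\mathcal K$. Thus every valid linear inequality follows from those defining $\mathcal K$.*
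2. *If $\varphi(LB,UB)$ is a metric and $\varphi(d,d)=d$ for all $d\ge0$, then $\varphi(L,U)\ge(L+U)/2$ whenever $0\le L\le U$.*
3. *For $\theta\in[0,1]$, the proxy $(1-\theta)LB+\theta\,UB$ is always a metric if and only if $\theta\ge1/2$. This holds even if all objects must store the same number of coefficients.*

*Proof.* See Appendix A.2.

In particular, the power mean of order $p$ of the two bounds is a metric exactly when $p\ge1$.

**Remark 1 (Singular values).** The singular values of triples of complex $2\times2$ matrices with sum zero form a convex cone [7, Theorem 1.3; 8]. By Mirsky's inequality [6], they satisfy (3) and (4), with the larger value in the role of $UB$. Appendix A.2 shows that $\mathcal K$ is generated by four types of six-tuples. These are realized by the following pairs of matrices, each completed by minus its sum:
$$(I,-I),\quad \big(\mathrm{diag}(2,0),\mathrm{diag}(-2,0)\big),\quad \big(\mathrm{diag}(2,0),\mathrm{diag}(0,2)\big),\quad \big(2I,\mathrm{diag}(2,-2)\big).$$
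Hence $\mathcal K$ is exactly this cone of singular values.

These results depend on the objects sharing a basis.

**Proposition 1 (Separate bases).** *Arbitrary nonempty compact subsets of a Euclidean space satisfy*
$$m(\mathcal X,\mathcal Z)\le\frac{1+\sqrt3}{2}\big(m(\mathcal X,\mathcal Y)+m(\mathcal Y,\mathcal Z)\big).$$
*The constant is optimal already for sequences in $\mathbb R^3$, each compressed in its own orthonormal basis.*

*Proof.* See Appendix A.3.

## 6 Metric Lower Bounds

The midpoint can exceed the true distance, so using it as a filter can dismiss true answers. To filter safely with an unmodified metric index, we need a *metric lower bound*: a metric $\rho\le LB$ on all compressed sequences with $s$ stored coefficients. Throughout this section, $1\le s<N$ is fixed.

### 6.1 The flooding distance

The obstacle comes from ties. Suppose a stored and a discarded coefficient both have magnitude $\tau$. The same vector then has two compressed forms, and $\rho$ must vanish between them. Repeating this exchange erases the positions and phases of all coefficients of magnitude $\tau$.

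For each water level $\tau$, we therefore compare two quantities. One is the difference that remains visible when positions and phases under water are ignored. The other is the cost of raising the submerged coefficients to the surface.

Let $a_1\ge\dots\ge a_s$ and $b_1\ge\dots\ge b_s$ be the stored magnitudes of $\mathcal X$ and $\mathcal Q$. For scalars $u,v$, put
$$\kappa_\tau(u,v)=\min\big\{|u-v|,\ (|u|-\tau)_++(|v|-\tau)_+\big\}.$$
The visible difference $d_\tau$ and the raising cost $g_\tau$ are given by
$$d_\tau(\mathcal X,\mathcal Q)^2=\sum_{l=1}^N\kappa_\tau(\hat X_l,\hat Q_l)^2+\sum_{j=1}^s(a_j\wedge\tau-b_j\wedge\tau)^2+(r_x-r_q)^2, \tag{5}$$
$$g_\tau(\mathcal X)^2=\sum_{j=1}^s(\tau-a_j)_+^2+(\tau-r_x)_+^2. \tag{6}$$
The *flooding distance* is
$$\delta(\mathcal X,\mathcal Q)=\sup_{\tau\ge0}\ \min\big\{d_\tau(\mathcal X,\mathcal Q),\ g_\tau(\mathcal X)+g_\tau(\mathcal Q)\big\}. \tag{7}$$

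**Theorem 3 (Near-optimal metric lower bound).**

1. *$\delta$ is a metric, and $\delta\le LB$.*
2. *Every metric lower bound $\rho$ satisfies $\rho(\mathcal X,\mathcal Q)\le\sqrt3\,\delta(\mathcal X,\mathcal Q)$ for all $\mathcal X,\mathcal Q$.*
3. *With $t=\max(a_{\lceil s/2\rceil},b_{\lceil s/2\rceil})$,*
$$\delta(\mathcal X,\mathcal Q)\ge\frac{\|\hat X-\hat Q\|-2\sqrt s\,t}{1+\sqrt2}.$$

*Proof.* See Appendix A.4.

**Remark 2 (What is lost).** Suppose all stored magnitudes equal 1, $\hat Q=-\hat X$ and $e_x=e_q=1$. Then $g_\tau=0$ for $\tau\le1$ and $d_\tau=0$ for $\tau\ge1$. So *every* metric lower bound vanishes on this pair, although $LB=2\sqrt s$.

Decaying coefficients prevent this collapse. If $a_j,b_j\le Rj^{-1/p}$ with $0<p<2$, the term $2\sqrt s\,t$ in part 3 is $O(Rs^{1/2-1/p})$.

**Remark 3 (The constant).** Take $N=2$, $s=1$, and the sequences $(1,0)$ and $(0,1)$. Then
$$\delta=\max_\tau\min\{\sqrt2(1-\tau),2\tau\}=2(\sqrt2-1).$$
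For these $N$ and $s$, both magnitudes can be read from the compressed form. The distance between magnitude vectors is thus a metric lower bound, and here it equals $\sqrt2$. So $\sqrt3\approx1.732$ cannot be replaced in part 2 by anything below $1+1/\sqrt2\approx1.707$.

**Remark 4 (Extension).** Suppose objects may store any number of coefficients from $s$ upward. Truncating an object to its $s$ largest coefficients only enlarges its set of completions. Every metric lower bound therefore vanishes between an object and its truncation, and parts 1 and 2 hold with $\delta$ evaluated on the truncations.

### 6.2 Algorithm

The right-hand sides of (5) and (6) are piecewise quadratic in $\tau$, so (7) can be evaluated in one sweep.

> **Flooding algorithm**
>
> **Inputs:** $\mathcal X,\mathcal Q$. **Output:** $\delta(\mathcal X,\mathcal Q)$.
>
> 1. Sort the breakpoints: $0$, $r_x$, $r_q$, all $a_j$ and $b_j$, and $\frac12(|X_l|+|Q_l|-|X_l-Q_l|)$ for $l\in P_0$.
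> 2. Sweep upward, maintaining the quadratic polynomials $d_\tau^2$, $g_\tau(\mathcal X)^2$ and $g_\tau(\mathcal Q)^2$.
> 3. On each interval, including the last unbounded one, maximize $\min\{d_\tau,\,g_\tau(\mathcal X)+g_\tau(\mathcal Q)\}$.
> 4. Return the largest value found.

There are at most $3s+3$ breakpoints, counted with multiplicity, and each changes a bounded number of terms. Each maximization in step 3 is a one-variable algebraic problem of bounded degree. Counting such a problem as one operation, the cost is $O(s\log s)$, independently of $N$.

## 7 Mining in the Compressed Domain

**$k$-NN search.** By Lemma 1, a vantage-point tree [12] built and searched with $m$ returns the same neighbors as a full scan with $m$, up to ties. Any loss of precision in such a search comes from the proxy, and none from the pruning.

When true answers must not be lost, the tree can be built with $\delta$. A range query then returns a superset of the true answers.

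**A stronger pruning rule.** If both bounds to a vantage point are kept, (4) gives
$$m(\mathcal X,\mathcal Q)\ge\tfrac12(\Delta_L+\Delta_U). \tag{8}$$
This is never weaker than comparing midpoints. For $\mathcal V=[1]$, $\mathcal Q=[0]$ and $\mathcal X=[\pm1]$, comparing midpoints gives 0, while (8) gives the exact value 1.

No convex function of the four bounds to $\mathcal V$ gives a better rule. Indeed, a valid convex rule extends to all of $\mathcal K$ by Theorem 2. By Remark 1, applied to diagonal matrices, any two pairs of bounds can be completed to a point of $\mathcal K$ whose third pair is $(\Delta_L,\Delta_U)$, sorted. At that point (8) is an equality.

**Clustering.** Guarantees for metric spaces now apply to the midpoint itself. For example, farthest-first traversal [13] gives a 2-approximation for $k$-center under $m$, using $O(nk)$ double-waterfilling calls on $n$ objects.

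## 8 Conclusion

For estimating distances between compressed sequences, the triangle inequality costs nothing: the best worst-case estimate already satisfies it. For lower-bounding them it has a cost, which the flooding distance determines within $\sqrt3$ on every pair.

We have not computed the largest metric lower bound exactly, and Theorem 2 describes only the convex hull of the attainable bounds. The practical pruning power of (7) and (8) remains to be measured.

## Appendix

### A.1 Proof of Lemma 2

Choose $X\in\mathcal X$ from a pair attaining $h(\mathcal X,\mathcal Y)$, and $Z\in\mathcal Z$ from a pair attaining $h(\mathcal Y,\mathcal Z)$. Shrink $\mathcal X$ and $\mathcal Z$ to the vectors obtained from $X$ and $Z$ by changing discarded phases. By (1), the bounds to $\mathcal Y$ are unchanged, and $w(\mathcal X,\mathcal Z)$ cannot increase. So it suffices to treat the shrunken sets.

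All three sets are now Cartesian products over the two blocks $p_y^+$ and $p_y^-$. Squared bounds therefore add over the blocks.

On $p_y^+$, let $(\ell_1,u_1)$, $(\ell_2,u_2)$ and $(\ell,u)$ be the smallest and largest distances for the pairs $(\mathcal X,\mathcal Y)$, $(\mathcal Y,\mathcal Z)$ and $(\mathcal X,\mathcal Z)$. On this block $\mathcal Y$ is a single point, so
$$u_1\le u+\ell_2,\qquad \ell\le\ell_1+u_2. \tag{A-1}$$

On $p_y^-$, let $\xi$ and $\zeta$ be the norms of $X$ and $Z$, and put $r=r_y$ and $t=\xi+\zeta$. Then
$$\xi+r\le t+|\zeta-r|,\qquad t\le|\xi-r|+(\zeta+r). \tag{A-2}$$
Define
$$L_1=\sqrt{\ell_1^2+(\xi-r)^2},\qquad U_1=\sqrt{u_1^2+(\xi+r)^2},$$
and define $L_2,U_2$ in the same way from $\ell_2,u_2,\zeta$. We estimate the three terms of the lemma.

First, $L_1\le LB(\mathcal X,\mathcal Y)$ and $U_1\ge UB(\mathcal X,\mathcal Y)$. Hence $2w(\mathcal X,\mathcal Y)\le U_1-L_1$.

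Second, the squared bounds of $(\mathcal Y,\mathcal Z)$ are $\ell_2^2+\zeta^2+r^2-2\eta$ and $u_2^2+\zeta^2+r^2+2\eta$, for some $0\le\eta\le\zeta r$. Raising $\eta$ to $\zeta r$ spreads these numbers apart and keeps their sum. By concavity of the square root, $2m(\mathcal Y,\mathcal Z)\ge L_2+U_2$.

Third, the extreme distances $\ell',u'$ of $(\mathcal X,\mathcal Z)$ on $p_y^-$ satisfy $\ell'\le u'\le t$. Since $u\ge\ell$,
$$2w(\mathcal X,\mathcal Z)\ge\sqrt{u^2+u'^2}-\sqrt{\ell^2+u'^2}\ge\sqrt{u^2+t^2}-\sqrt{\ell^2+t^2}.$$

Finally, (A-1), (A-2) and the triangle inequality in $\mathbb R^2$ give
$$U_1\le\sqrt{u^2+t^2}+L_2,\qquad \sqrt{\ell^2+t^2}\le L_1+U_2.$$
Adding these and using the three estimates proves the lemma. $\blacksquare$

### A.2 Proof of Theorem 2

*Part 1.* The convex hull lies in $\mathcal K$ by Theorem 1. It is a cone, since sequences can be rescaled.

For the converse, number the objects $1,2,3$, and let $\{i,j,k\}=\{1,2,3\}$. Write $L_k,U_k,m_k,w_k$ for the quantities of the pair $\{i,j\}$. We use the coordinates
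$$\lambda_k=\tfrac12(L_i+L_j-L_k),\qquad \omega_k=\tfrac12(w_i+w_j-w_k).$$
The objects of Section 4 realize the following points.

| Point | Objects $k;\ i,j$ | $(\lambda_k;\lambda_i,\lambda_j)$ | $(\omega_k;\omega_i,\omega_j)$ |
|---|---|---|---|
| $E_k$ | $[0];\ [1],[1]$ | $(1;0,0)$ | $(0;0,0)$ |
| $F_k$ | $[\pm1];\ [1],[1]$ | $(0;0,0)$ | $(1;0,0)$ |
| $G_k$ | $[\pm1];\ [1],[-1]$ | $(-1;1,1)$ | $(1;0,0)$ |
| $H_k$ | $[0];\ [\pm2],[\pm2]$ | $(2;0,0)$ | $(-1;1,1)$ |

Every point of $\mathcal K$ satisfies the inequalities on the left below, which translate to those on the right:
$$\begin{aligned}
L_j\ge0,\ \ w_j\ge0 &:\quad \lambda_i+\lambda_k\ge0,\ \ \omega_i+\omega_k\ge0,\\
m_k\le m_i+m_j &:\quad \lambda_k+\omega_k\ge0,\\
U_k\le U_i+U_j &:\quad \lambda_k+2\omega_k\ge0,\\
L_k\le L_i+U_j &:\quad \lambda_k+\omega_k+\omega_i\ge0,\\
w_k\le w_i+m_j &:\quad \lambda_k+\lambda_i+2\omega_k\ge0.
\end{aligned}$$
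By the first two lines, at most one $\lambda$ and at most one $\omega$ is negative, and their indices differ. Renumber so that only $\lambda_1$ and $\omega_2$ can be negative.

Put $p=(-\lambda_1)_+$ and $q=(-\omega_2)_+$. Subtracting $pG_1+qH_2$ leaves
$$\lambda'=(\lambda_1+p,\ \lambda_2-p-2q,\ \lambda_3-p),\qquad \omega'=(\omega_1-p-q,\ \omega_2+q,\ \omega_3-q).$$
Here $\lambda_2'$ is one of $\lambda_2$, $\lambda_2+\lambda_1$, $\lambda_2+2\omega_2$ and $\lambda_2+\lambda_1+2\omega_2$. Likewise, $\omega_1'$ is one of $\omega_1$, $\omega_1+\lambda_1$, $\omega_1+\omega_2$ and $\omega_1+\lambda_1+\omega_2$. All of these are nonnegative.

The other four entries are nonnegative by the choice of $p,q$ and the first line. The remainder is therefore a nonnegative combination of the $E_k$ and $F_k$.

*Part 2.* Put $a=(U+L)/2$ and $b=(U-L)/2$. The object $[\pm b]$ has bounds $(L,U)$ to both $[a]$ and $[-a]$. Hence $2a=\varphi(2a,2a)\le2\varphi(L,U)$.

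*Part 3.* For $\theta\ge1/2$ the proxy equals $2(1-\theta)m+(2\theta-1)UB$, which is a metric.

For $\theta<1/2$, compress $(1,0)$, $(-1,0)$ and $(b,b)$ to one coefficient each, storing the second coefficient of $(b,b)$. The first two objects are at distance 2. The bounds from either to the third are $\sqrt{(1\mp b)^2+b^2}$. The proxy is then $1+(2\theta-1)b+O(b^2)$, which is below 1 for small $b>0$. Appending common large coefficients gives the same example for every $s$. $\blacksquare$

### A.3 Proof of Proposition 1

Let $(L_1,U_1)$, $(L_2,U_2)$ and $(L,U)$ be the bounds of $(\mathcal X,\mathcal Y)$, $(\mathcal Y,\mathcal Z)$ and $(\mathcal X,\mathcal Z)$. Let $Y_1,Y_2\in\mathcal Y$ be closest to $\mathcal X$ and $\mathcal Z$, respectively. Put
$$t=\min(\|Y_1-Y_2\|,U_1,U_2),\qquad S=U_1+U_2.$$
Each of $L_1+\|Y_1-Y_2\|+L_2$, $U_1+L_2$ and $L_1+U_2$ is at least $L$. Hence $L\le L_1+L_2+t$.

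By the parallelogram law, $\mathcal X$ lies within $\sqrt{U_1^2-t^2/4}$ of $(Y_1+Y_2)/2$, and similarly for $\mathcal Z$. So
$$U\le\sqrt{U_1^2-t^2/4}+\sqrt{U_2^2-t^2/4}\le\sqrt{S^2-t^2}.$$
Since $t\le S/2$, we have $t+\sqrt{S^2-t^2}\le\frac{1+\sqrt3}{2}S$. This proves the inequality.

For sharpness, take a small $\varepsilon>0$ and $c=1/(4\varepsilon)$. Set
$$v_2,v_3=(\pm\tfrac12,0,-c),\qquad v_1,v_4=\big(0,\pm\sqrt{3/4-\varepsilon^2},\ \varepsilon-c\big).$$
All four points have squared norm $c^2+1/4$. All their distances are 1, except that $\|v_1-v_4\|=\sqrt{3-4\varepsilon^2}$.

Let $\mathcal X=\{v_1,v_2\}$, $\mathcal Y=\{v_2,v_3\}$ and $\mathcal Z=\{v_3,v_4\}$. In a suitable orthonormal basis, each of these sets is $\{(c/\sqrt2,c/\sqrt2,\pm\frac12)\}$, a compressed sequence with two stored coefficients. We have $m(\mathcal X,\mathcal Y)=m(\mathcal Y,\mathcal Z)=\frac12$, while $m(\mathcal X,\mathcal Z)\to(1+\sqrt3)/2$ as $\varepsilon\to0$. $\blacksquare$

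### A.4 Proof of Theorem 3

Write $d_\tau^2=T_1+T_2+T_3$ for the three terms of (5), and abbreviate $g_x=g_\tau(\mathcal X)$ and $g_q=g_\tau(\mathcal Q)$. Since $(\tau-a)_+=\tau-a\wedge\tau$, the reverse triangle inequality gives
$$(g_x-g_q)^2\le T_2+T_3\le d_\tau^2. \tag{A-3}$$

*Part 1: the triangle inequality.* Let $d$ be a metric, and let $g\ge0$ be 1-Lipschitz for $d$. Then $\min\{d(x,y),\,g(x)+g(y)\}$ is a metric. Indeed, the only nontrivial case is, up to symmetry,
$$d(x,y)+g(y)+g(z)\ge g(x)+g(z).$$
Applied to scalars, this shows that $\kappa_\tau$ is a metric, and hence so is $d_\tau$. Applied again using (A-3), it shows that the minimum in (7) is a metric for each $\tau$. A finite-valued supremum of metrics is a metric, and finiteness follows from the next step.

*Part 1: the lower bound.* For a vector $X$, let $\pi(X)\in\mathbb R^{s+1}$ list its $s$ largest magnitudes in order, followed by the norm of the rest. The map $\pi$ is 1-Lipschitz, because taking magnitudes, sorting, and replacing a block by its norm all are.

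Fix $\tau$ and completions $X\in\mathcal X$, $Q\in\mathcal Q$. Note that $g_x$ is the distance from $\pi(X)$ to $[\tau,\infty)^{s+1}$.

Suppose a discarded coefficient of $X$ or $Q$ has magnitude at least $\tau$. Then $g_x$ or $g_q$ is zero, and so
$$g_x+g_q=|g_x-g_q|\le\|X-Q\|.$$

Otherwise, $\kappa_\tau(\hat X_l,X_l)=\kappa_\tau(\hat Q_l,Q_l)=0$ for all $l$. Moreover, $\pi(|X|\wedge\tau)=(a_1\wedge\tau,\dots,a_s\wedge\tau,r_x)$, and likewise for $Q$. Hence
$$d_\tau^2\le\sum_l\Big[\kappa_\tau(X_l,Q_l)^2+\big(|X_l|\wedge\tau-|Q_l|\wedge\tau\big)^2\Big].$$
Each bracket is at most $|X_l-Q_l|^2$. To see this, assume $|X_l|\ge|Q_l|$. If $|Q_l|\ge\tau$, the second term vanishes. If $|Q_l|<\tau$, the two nonnegative numbers being squared have sum at most
$$(|X_l|-\tau)_++(|X_l|\wedge\tau)-|Q_l|=|X_l|-|Q_l|.$$

In both cases the minimum in (7) is at most $\|X-Q\|$. Thus $\delta\le LB$.

*Part 2: choosing the level.* Let $\tau_0=\max(a_s\wedge r_x,\ b_s\wedge r_q)$. At $\tau_0$ one of $g_x,g_q$ vanishes, so $g_x+g_q\le d_{\tau_0}$ by (A-3). As $\tau\to\infty$, the sum $g_x+g_q$ is unbounded while $d_\tau$ stays bounded. By continuity we can fix $\tau\ge\tau_0$ with
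$$d_\tau=g_x+g_q=:c\le\delta(\mathcal X,\mathcal Q). \tag{A-4}$$
We have $r_x\le\sqrt{N-s}\,(a_s\wedge r_x)\le\sqrt{N-s}\,\tau$, and likewise for $r_q$. So $\bar r=\max\{\tau,(r_x+r_q)/2\}$ satisfies
$$\tau^2\le\bar r^2\le(N-s)\tau^2. \tag{A-5}$$

*Part 2: two intermediate objects.* Let $C$ be the set of positions where
$$|\hat X_l-\hat Q_l|<(|\hat X_l|-\tau)_++(|\hat Q_l|-\tau)_+.$$
For $l\in C$, the segment from $\hat X_l$ to $\hat Q_l$ contains no point of magnitude at most $\tau$, since such a point would force the opposite inequality. Thus $C\subseteq P_0$, and $|X_l+Q_l|/2>\tau$ on $C$.

Define $\mathcal X'$ to have stored positions $p_x^+$ and discarded energy $\bar r^2$. On $C$ it stores $(X_l+Q_l)/2$. On $p_x^+\setminus C$ it stores the value of magnitude $\tau$ with the phase of $X_l$, any phase if $X_l=0$. Define $\mathcal Q'$ from $\mathcal Q$ in the same way. Both have completions by (A-5).

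We claim that $\rho(\mathcal X',\mathcal Q')=0$. Consider replacing a stored position $j\notin C$ by a discarded position $k$, which receives any value of magnitude $\tau$. The objects before and after this exchange share a completion. To build it, keep all values stored by either object, and spread the energy $\bar r^2-\tau^2$ evenly over the other $N-s-1$ positions. By (A-5), these entries have magnitude at most $\tau$; if there are none, then $\bar r=\tau$.

So $LB$, and therefore $\rho$, vanishes across each exchange. Exchanges can turn $p_x^+$ into $p_q^+$, and two exchanges restore a position with any desired phase. The claim follows from the triangle inequality.

*Part 2: the cost.* By the claim,
$$\rho(\mathcal X,\mathcal Q)^2\le2\Sigma,\qquad\text{where }\ \Sigma=LB(\mathcal X,\mathcal X')^2+LB(\mathcal Q,\mathcal Q')^2.$$
By (2),
$$\Sigma=\tfrac12\sum_{l\in C}|X_l-Q_l|^2+\sum_{l\in p_x^+\setminus C}(|X_l|-\tau)^2+\sum_{l\in p_q^+\setminus C}(|Q_l|-\tau)^2+(r_x-\bar r)^2+(r_q-\bar r)^2.$$

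On $C$ the first alternative in the definition of $\kappa_\tau$ applies, and off $C$ the second does. So the first sum, together with the terms of the next two sums whose magnitudes exceed $\tau$, is at most $T_1$. The remaining terms of those two sums add up to $\sum_j(\tau-a_j)_+^2+\sum_j(\tau-b_j)_+^2$. Finally,
$$(r_x-\bar r)^2+(r_q-\bar r)^2\le\tfrac12T_3+(\tau-r_x)_+^2+(\tau-r_q)_+^2.$$
This is immediate if $\bar r$ is the mean of $r_x$ and $r_q$. If $\bar r=\tau$, at most one of them exceeds $\tau$, and by at most $|r_x-r_q|/2$.

Hence $\Sigma\le T_1+\frac12T_3+g_x^2+g_q^2$. By (A-3) and (A-4),
$$\rho(\mathcal X,\mathcal Q)^2\le2T_1+T_3+(g_x-g_q)^2+(g_x+g_q)^2\le2d_\tau^2+c^2=3c^2\le3\,\delta(\mathcal X,\mathcal Q)^2.$$

*Part 3.* Keep $\tau$ and $c$ from (A-4). Each object has at least $s/2$ stored magnitudes not exceeding $t$, so $c\ge\sqrt{2s}\,(\tau-t)$. For all scalars,
$$|u-v|\le\kappa_\tau(u,v)+(|u|\wedge\tau)+(|v|\wedge\tau).$$
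Since $\hat X$ and $\hat Q$ each have at most $s$ nonzero entries,
$$\|\hat X-\hat Q\|\le c+2\sqrt s\,\tau\le(1+\sqrt2)\,c+2\sqrt s\,t.$$
As $c\le\delta(\mathcal X,\mathcal Q)$, the result follows. $\blacksquare$
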